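\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{as}{Assumption}
\newtheorem{lem}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\supp}{supp}
\newcommand{\X}{\mathcal X}
\newcommand{\V}{\mathcal V}

\begin{document}
\title{Bounded Regret for Sequential Sampling under Constraints on the Expected Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sequential sampling from populations with unknown outcome distributions and known costs, when the expected average costs must be within budget at every time. The logarithmic lower bound on the regret, which holds for budgets enforced on every sample path, can then fail, and we determine when. Suppose that the underlying linear program has a unique solution. For normal outcomes, a uniformly fast policy can have bounded regret if and only if no change in the means of the unused populations can drive a used population out of the optimum. A single policy has bounded regret in all these cases and logarithmic regret in the others, for all sub-Gaussian outcomes of known scale. If the means are only known to be finite, there are almost surely consistent policies whose expected regret grows arbitrarily slowly under the same condition, for generic means.
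\end{abstract}

\section{Introduction}

In this paper we ask whether the loss from learning must grow with time when $k$ populations are sampled under a budget that binds only in expectation. The question comes from the model of \citet{bk12}, in which each observation has a known cost and the long-run expected cost per period is bounded. Their simulations show that a policy may ``borrow'', that is, overspend for a long time, and earn more than the complete information optimum while it does so. As a remedy they suggest imposing the bound on the expected average cost at every time $n$.

This makes the regret nonnegative, but it leaves a second kind of borrowing available: one sample path can borrow from another. Take two populations, and suppose that the budget pays for using the expensive one in a fraction $x<1$ of the periods. A policy may abandon it for good after a few poor outcomes. If it is in fact the better population, it survives this test only with some probability $p<1$, and in an ordinary bandit problem the regret would be linear. Here the mistaken paths leave money unspent. If $p\ge x$ and the surviving paths use the expensive population with frequency $x/p$, then nothing is lost in expectation. The difficulty is that $p$ is unknown. It must be compensated with an error that is summable over time, it must never be overcompensated under any distribution, and with more populations it depends on means that a path with bounded regret never learns.

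The study of such problems goes back to \citet{rob52}. \citet{lr85} prove that a policy which is good for all parameter values must sample each inferior population a logarithmic number of times. \citet{bkk17} obtain the corresponding lower bound, and a policy attaining it, under a cost constraint that holds on every sample path, and \citet{bkk18} treat several constraints. \citet{ety25} prove logarithmic bounds for a sample path constraint with random costs. The closest result to ours is that of \citet{hgls24}, who require the conditional distribution of each selection, given the past, to lie in a known polytope. For sub-Gaussian models with unbounded means and a unique optimal solution, they show that bounded regret is attainable exactly when that solution uses every population.

Bounded regret is also known to be possible when there is prior information about the means, as in \citet{bpr13} and \citet{lm14}. We assume none. \citet{ck15} make the regret grow arbitrarily slowly in the almost sure sense, whereas our bounds concern its expectation, to which the Lai--Robbins bound applies. \citet{wsls16} discuss a constraint in expectation for conservative bandits, and obtain a regret bound of the same order as under a high probability constraint.

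Our contribution is a necessary and sufficient condition for bounded regret under any finite set of known linear constraints in expectation. The condition allows inferior populations to be abandoned, and for some natural budgets it holds whenever the optimal solution is unique. The main tool is a scheme that converts a learning rule with a constant probability of error into a feasible policy in which the errors cancel. It adapts two ideas from simulation: the random level of \citet{rg15}, and the averaging over subsamples used by \citet{np05} to build Bernoulli factories. The rules to which we apply it are in the spirit of the tests of power one of \citet{rob70}.

Section 2 sets up the model and states the condition. Section 3 constructs the policy with bounded regret. Section 4 treats consistent policies for distributions with finite means. Section 5 proves the converse results and shows that borrowing between paths is indispensable. Section 6 concludes.

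\section{Model description}

There are $k$ independent populations. Population $a$ yields i.i.d.\ outcomes with distribution $f_a$ and mean $\mu_a$, and one population is sampled in each period. There are $q$ types of cost. An observation from population $a$ has known cost $c^i_a$ of type $i$, and the budget per period is $C_0^i$. The model of \citet{bk12} has $q=1$. We write $\|\cdot\|$ for the supremum norm, $\supp x=\{a:x_a>0\}$, and $\mu_I=(\mu_a)_{a\in I}$.

\subsection{Complete information framework}

When the means are known, the optimal outcome per period is
\begin{equation}\label{lp}
z^*(\mu)=\max_{x\in\X}\mu\cdot x,\qquad
\X=\Big\{x\ge0:\ \sum_a x_a=1,\ \ c^i\cdot x\le C_0^i,\ i\le q\Big\}.
\end{equation}
We assume that every population is used by some point of $\X$, since any other can be deleted. The vertices of $\X$ may be degenerate. Let $U(\mu)$ be the set of populations used by at least one optimal solution. Let $\Delta(\mu)>0$ be the least value of $z^*(\mu)-\mu\cdot x$ over the nonoptimal vertices $x$, with $\Delta(\mu)=\infty$ if there are none.

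For a nonempty set $I$ of populations, define
\[
\Sigma_I=\{m\in\mathbb R^I:\ I\subseteq U(\nu)\text{ for every }\nu\in\mathbb R^k\text{ with }\nu_I=m\}.
\]
Thus $\mu_I\in\Sigma_I$ says that the means in $I$ alone prove every population in $I$ to be worth using. In particular,
\begin{equation}\label{safe}
\mu_I\in\Sigma_I\quad\Longrightarrow\quad I\subseteq U(\mu).
\end{equation}

\begin{defn}
Suppose that \eqref{lp} has a unique optimal solution. The vector $\mu$ is called protected if $\mu_I\in\Sigma_I$ for $I=U(\mu)$. It is called generic if, for every support $I$ of a vertex, $\mu_I$ is not on the boundary of $\Sigma_I$.
\end{defn}

We have $m\notin\Sigma_I$ exactly when there are $a\in I$, a vertex $x'$ and a vector $\nu$ with $\nu_I=m$, such that $\nu\cdot x'>\nu\cdot x$ for all vertices $x$ that use $a$. The complement of $\Sigma_I$ is therefore a finite union of projections of open polyhedral cones. Hence $\Sigma_I$ is closed, and all $\mu$ outside finitely many hyperplanes are generic.

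\medskip\noindent\textbf{Example 1 (one budget).}
Let $q=1$ and $c_1\le\dots\le c_d<C_0<c_{d+1}\le\dots\le c_k$, with $1\le d<k$. Each vertex uses one cheap population and at most one expensive one. Let $I$ be its support. If a population outside $I$ is on the same side of $C_0$ as a member of $I$, then giving it a very large mean displaces that member, so $\Sigma_I=\emptyset$. Two cases remain: $\Sigma_{\{1\}}=\mathbb R$ when $d=1$, and $\Sigma_{\{1,2\}}=\{m_2\ge m_1\}$ when $k=2$. Consequently every $\mu$ with a unique optimal solution is generic. It is protected if and only if $k=2$, or $d=1$ and population 1 has the largest mean.

\medskip\noindent\textbf{Example 2 (a standard and scarce alternatives).}
Population 1 is free, and the others have limited supplies, $x_a\le \bar x_a$, where $\bar x_a>0$ and $\sum_{a\ge2}\bar x_a<1$. There may also be a shared budget, with nonnegative costs, which no $k-2$ of the alternatives can exhaust. Every feasible point uses population 1. By moving mass between populations $1$ and $a$, we see that $a\in U(\nu)$ if and only if $\nu_a\ge\nu_1$. So $\Sigma_I=\{m:m_a\ge m_1\text{ for all }a\in I\}$ whenever $1\in I$. For any $k$, \emph{every} $\mu$ with a unique optimal solution is protected and generic.

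\subsection{Incomplete information framework}

The distributions are unknown. The first assumption below is in force throughout, and the second is used in Theorem \ref{bounded}.

\begin{as}
Each $f_a$ has a finite mean. The class of such $f=(f_1,\dots,f_k)$ is denoted by $F$.
\end{as}

\begin{as}
An outcome $X$ of population $a$ satisfies $Ee^{s(X-\mu_a)}\le e^{s^2/2}$ for all real $s$.
\end{as}

After rescaling, Assumption 2 covers normal outcomes with known variances and outcomes with a known bound.

An adaptive policy chooses the population $A_t$ in period $t$ from the past observations and auxiliary random numbers. Let $T(n)=(T_1(n),\dots,T_k(n))$ be the sample counts and $S_n$ the total outcome after $n$ periods. The regret is
\[
R_n=nz^*(\mu)-ES_n=\sum_{t=1}^n\big(z^*(\mu)-E\mu_{A_t}\big).
\]

\begin{defn}
A policy is feasible if $ET(n)/n\in\X$ for all $n$ and all $f\in F$.
\end{defn}

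This says that each expected average cost is within its budget at every time. It implies $R_n\ge0$, and zero regret is attainable under complete information. Our policies have the stronger property that
\begin{equation}\label{strong}
\big(P(A_t=a)\big)_{a\le k}\in\X\qquad\text{for all $t$ and all }f\in F.
\end{equation}
Under \eqref{strong}, $R_n$ is nondecreasing in $n$.

\begin{defn}
A feasible policy is consistent if $S_n/n\to z^*(\mu)$ a.s.\ for all $f\in F$. It is uniformly fast if $R_n=o(n^\alpha)$ for every $\alpha>0$ whenever the populations are normal with unit variance.
\end{defn}

\section{Construction of a policy with bounded regret}

The policy runs a random number of independent copies of a cheap but fallible learning rule. A path that runs many copies works out the errors made on paths that run fewer, and offsets them. We describe this scheme for a general rule, because it is used again in Section 4, and then specify the rule.

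Let $\V\subset\X$ be the finite set of barycenters of nonempty sets of vertices. It contains the barycenter $x^0$ of all vertices, which uses every population. It also contains the barycenter $v^*$ of the optimal vertices, whose support is $U(\mu)$. Let $Q=|\V|$, let $\sigma$ be the smallest positive coordinate of any point of $\V$, and put $\kappa=\sigma/(2Q^2)$.

\medskip\noindent\textbf{Trial rules.}
A trial rule works in stages $\ell=h,h+1,\dots$, where $h\ge2$. Put $N_\ell=\ell^4$. At the start of stage $\ell$ the rule uses its own past observations to announce a \emph{proposal} $G_\ell\in\V$ and a \emph{demand} $D_\ell\in\{0,\dots,N_\ell\}$. During the stage it receives $N_\ell$ new \emph{free} observations from each population in $\supp G_\ell$, and $D_\ell$ new \emph{paid} observations from every population.

\medskip\noindent\textbf{Constants and blocks.}
For $j\ge1$ let $\delta_j=2\cdot3^{-j}$ and $n_j=n_1j^5$. Choose the integer $n_1$ so that
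\begin{equation}\label{n1}
e^{-n_1(j-1)/288}\le\kappa\delta_j\qquad(j\ge2),
\end{equation}
and write $\bar n=\sum_j\delta_jn_j<\infty$. Stage $\ell$ of the policy consists of $B_\ell=b2^\ell$ blocks of $L=\lceil2Q/\sigma\rceil$ periods each. The integer $b$ is chosen so that $B_\ell\ge2\ell n_\ell N_\ell$ for all $\ell$. Note that $L>k$.

Let $y$ be a probability vector whose positive coordinates are at least $1/L$. A \emph{$y$-block} contains one selection of each population in $\supp y$. Its other selections are drawn independently from $\supp y$, with probabilities proportional to $Ly_a-1$, and all $L$ selections are put in random order. Each period of the block then has distribution $y$, and each population in $\supp y$ is certain to be observed.

\medskip\noindent\textbf{Compensation.}
Fix a stage $\ell$. For a list of $n_j$ announcements $(G^i,D^i)$, where $j<\ell$, we define two vectors $W_j,M_j\in\mathbb R^{\V}$ by induction on $j$. Both are symmetric functions of the list. We denote the unit vectors of $\mathbb R^\V$ by $e_u$.

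Put $H_1=0$. For $j\ge2$ let $H_j$ be the average of $M_{j-1}$ over all sublists of size $n_{j-1}$. Let $v$ be the most frequent proposal in the list, with ties broken by a fixed order on $\V$. Let $\mathcal U$ be the set of proposals $u\ne v$ in the list with $\supp u\subseteq\supp v$. Let $\mathcal K$ be the set of remaining proposals in the list, so that $v\in\mathcal K$. With $\eta_j=\sum_iD^i/B_\ell\le1/2$, define
\begin{align}
W_j&=\frac1{|\mathcal K|}\sum_{u\in\mathcal K}e_u+\sum_{u\in\mathcal U}\min\Big\{\kappa,\frac{H_j(u)}{\delta_j}\Big\}(e_v-e_u),\label{W}\\
M_j&=H_j+\delta_j\big[(1-\eta_j)W_j+\eta_je_{x^0}\big].\label{M}
\end{align}
The vector $H_j$ is an unbiased estimate of the weight that levels below $j$ give to each proposal. The second sum in \eqref{W} moves this weight to $v$, as far as the cap $\kappa$ allows. Since $W_j$ has total mass one and $\delta_jW_j(u)\ge-H_j(u)$, induction gives
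\begin{equation}\label{mass}
M_j\ge0,\qquad \sum_uM_j(u)=\delta_1+\dots+\delta_j=1-3^{-j}.
\end{equation}

Now put $y_j=\sum_uW_j(u)\,u$. Its coordinates sum to one and vanish outside the union of the supports of the listed proposals. On this union they are at least $\sigma/Q-Q\kappa\ge1/L$. So $y_j$ is a probability vector for which blocks are defined. It need not belong to $\X$, and this is where the policy borrows.

\medskip\noindent\textbf{The policy generated by a trial rule.}
At the outset draw a level $J$ with $P(J=j)=\delta_j$. The policy maintains $n_J$ copies of the rule, and no observation is given to a copy more than once or to more than one copy.
\begin{itemize}
\item In stages $\ell\le J$, if there are any, all blocks are $x^0$-blocks. Stage $J$ alone yields at least $2Jn_JN_J$ observations of each population. These suffice to run all the copies retrospectively through stages $h,\dots,J$.
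\item In a stage $\ell>J$, compute $\eta_J$ and $y_J$ from the announcements of the copies. A uniformly chosen set of $\eta_JB_\ell$ blocks are $x^0$-blocks, and they supply the paid observations. The other blocks, of which there are at least $n_JN_\ell$, are $y_J$-blocks, and they supply the free observations.
\end{itemize}
We may think of each copy as having its own independent sequences of outcomes, drawn in advance and revealed as they are handed over. Thus, given $J$, the copies are i.i.d., and the law of each does not depend on $J$.

\medskip\noindent\textbf{The rule.}
Take $h=2$. The rule may attach a \emph{mark} to its proposal. In its first stage it proposes $x^0$, unmarked, with demand 1. At the start of stage $\ell\ge3$, let $m_\ell$ be the number of paid observations it holds from each population, and let $\bar X(m_\ell)$ be the vector of their means. Put $r_\ell=\gamma\sqrt{\ell/m_\ell}$, where the constant $\gamma$ satisfies $4k\ell^2e^{-\gamma^2\ell/2}\le8^{-\ell}$ for all $\ell\ge2$.
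\begin{itemize}
\item \emph{Repeat.} Suppose that the last proposal $u$ was marked, and that the vector of means of the free observations of stage $\ell-1$ is within distance $1/\ell$ of $\Sigma_{\supp u}$. Then propose $u$ again, marked, with demand 0.
\item \emph{Recompute.} Otherwise, estimate the value of each vertex $x$ by $\bar X(m_\ell)\cdot x$, and propose the barycenter of the vertices within $2r_\ell$ of the best. If only one vertex is within $10r_\ell$ of the best, mark it and demand 0. If not, leave the proposal unmarked, and demand $m_\ell$ when $m_\ell\le\ell^2$ and 0 otherwise.
\end{itemize}
Let $\pi^*$ be the policy generated by this rule.

\begin{thm}\label{bounded}
Policy $\pi^*$ satisfies \eqref{strong}. Under Assumption 2,
\begin{itemize}
\item[(a)] $R_n=O(\log^2n)$ for every $\mu$, so that $\pi^*$ is uniformly fast;
\item[(b)] $R_n=O(\log n)$ if the optimal solution is unique;
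\item[(c)] $\sup_nR_n<\infty$ if $\mu$ is protected.
\end{itemize}
\end{thm}

The proof rests on two lemmas that hold for every trial rule. The first shows that the scheme never overcompensates.

\begin{lem}\label{feas}
The generated policy satisfies \eqref{strong}. In each period of stage $\ell$, the distribution of $A_t$ is
\begin{equation}\label{law}
\sum_{u\in\V}E[M_{\ell-1}(u)]\,u+3^{1-\ell}x^0,
\end{equation}
where $M_{\ell-1}$ is evaluated on $n_{\ell-1}$ independent copies of $(G_\ell,D_\ell)$.
\end{lem}

\begin{proof}
Every sublist of an i.i.d.\ list is i.i.d., so $EH_j=EM_{j-1}$. By \eqref{M},
\[
EM_{\ell-1}=\sum_{j<\ell}\delta_jE\big[(1-\eta_j)W_j+\eta_je_{x^0}\big].
\]
Given $J=j<\ell$ and the announcements, $A_t$ has distribution $(1-\eta_j)y_j+\eta_jx^0$. Given $J\ge\ell$, an event of probability $3^{1-\ell}$, it has distribution $x^0$. This proves \eqref{law}. By \eqref{mass}, \eqref{law} is a convex combination of points of $\X$.
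\end{proof}

The second lemma shows that wrong proposals cost almost nothing, even if they have constant probability, provided that they use only populations in $U(\mu)$.

\begin{lem}\label{stage}
Let $p_\ell=P(\supp G_\ell\not\subseteq U(\mu))$. There is a constant $K$, depending only on $\mu$ and $\X$, such that the regret in stage $\ell$ is at most $K2^\ell$. If $P(G_\ell=v^*)\ge3/4$, it is also at most
\[
K\big[ED_\ell+\ell^52^\ell p_\ell+(2/3)^\ell\big].
\]
\end{lem}

\begin{proof}
The first bound follows from the length of the stage. For the second, let $H_j^0,W_j^0,M_j^0$ be given by the same recursion with every $\eta_j$ replaced by 0. By induction, $M_j^0$ vanishes at points that are not proposed in the list.

Put $\beta_j=\frac23-\frac1{12j}>\frac12$. Call a list of size $n_j$ \emph{good} if all its proposals are supported in $U(\mu)$ and a fraction at least $\beta_j$ of them equal $v^*$. For a good list, $v=v^*$ and $\mathcal K=\{v^*\}$. We claim that $M_j^0$ is then concentrated at $v^*$.

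This is clear for $j=1$. For $j\ge2$ we have $\beta_j-\beta_{j-1}\ge1/(24(j-1)^2)$. Hoeffding's inequality is valid for sampling without replacement \citep{h63}, so the fraction of sublists of size $n_{j-1}$ that are not good is at most
\[
\exp\{-2n_{j-1}(\beta_j-\beta_{j-1})^2\}\le e^{-n_1(j-1)/288}\le\kappa\delta_j,
\]
by \eqref{n1}. The induction hypothesis and \eqref{mass} give $H_j^0(u)\le\kappa\delta_j$ for $u\ne v^*$. Every such $u$ with $H_j^0(u)>0$ is in the list, and hence in $\mathcal U$. Therefore \eqref{W} removes all its weight, and the claim follows.

For an i.i.d.\ list with $P(G_\ell=v^*)\ge3/4$, a union bound and Hoeffding's inequality now give
\begin{equation}\label{ideal}
E\sum_{u\ne v^*}M_j^0(u)\le P(\text{the list is not good})\le n_jp_\ell+e^{-n_j/72}.
\end{equation}

It remains to restore the demands. For a fixed list, regard $W_j$ as a function of $H=H_j$. The map $H\mapsto H+\delta_jW_j(H)$ adds a constant vector and splits each $H(u)$, $u\in\mathcal U$, in two. The part $(H(u)-\kappa\delta_j)^+$ stays at $u$, and the part $\min\{H(u),\kappa\delta_j\}$ moves to $v$. Both parts are nondecreasing in $H(u)$, so the map does not increase $\ell^1$ distances. Also $\|W_j-e_{x^0}\|_1\le2+2Q\kappa\le3$, and $E\eta_j=n_jED_\ell/B_\ell$. Hence, with $M_0=M_0^0=0$,
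\[
E\|M_j-M_j^0\|_1\le E\|M_{j-1}-M_{j-1}^0\|_1+3\delta_jn_j\,ED_\ell/B_\ell .
\]
Summing over $j<\ell$ and using \eqref{ideal}, we find that the total weight of the points other than $v^*$ in \eqref{law} is at most
\[
3\bar n\,ED_\ell/B_\ell+n_{\ell-1}p_\ell+e^{-n_{\ell-1}/72}+3^{1-\ell}.
\]
Since $v^*$ is optimal, the regret in the stage is at most this quantity times $LB_\ell(\max_a\mu_a-\min_a\mu_a)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bounded}]
Property \eqref{strong} is Lemma \ref{feas}. Fix $f$ satisfying Assumption 2, write $\Delta=\Delta(\mu)$, and consider one copy of the rule. By construction,
\begin{equation}\label{cap}
\sum_{s\le\ell}D_s=m_{\ell+1}\le2\ell^2 .
\end{equation}
Let $\mathcal E_\ell$ be the event that $\|\bar X(m)-\mu\|\le\gamma\sqrt{\ell/m}$ for all $m\le2\ell^2$. By the choice of $\gamma$, $P(\mathcal E_\ell^c)\le8^{-\ell}$. Let $\mathcal F_\ell$ be the event that $\mathcal E_\ell$ occurs and that, for every $s\in[\ell/2,\ell]$, the means of the free observations of stage $s-1$ are within $1/s$ of their true values. For a given $s$ the latter fails with probability at most $2k\exp\{-(s-1)^4/(2s^2)\}$. Thus $P(\mathcal F_\ell^c)=O(8^{-\ell})$.

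For all $\ell$ beyond a value depending on $\mu$, the following hold on $\mathcal F_\ell$.
\begin{itemize}
\item[(i)] A stage $s\in[\ell/2,\ell]$ repeats if and only if the preceding proposal is marked and its support $I$ satisfies $\mu_I\in\Sigma_I$. Indeed, the sets $\Sigma_I$ are closed, so $\mu_I\notin\Sigma_I$ implies that $\mu_I$ is at distance more than $4/\ell$ from $\Sigma_I$. In particular, once one of these stages repeats, so do all later ones up to $\ell$.
\item[(ii)] If a stage $s\in[\ell/2,\ell]$ recomputes and marks a vertex, then this vertex is the unique optimal solution and $\Delta>5r_\ell$. To see this, put $\epsilon=\gamma\sqrt{\ell/m_s}\ge r_\ell$. The estimated lead of the vertex exceeds $10r_s\ge7\epsilon$, and each estimated value has error at most $\epsilon$.
\item[(iii)] If all stages in $[\ell/2,\ell-1)$ recompute and none marks, then $m_{\ell-1}\ge\ell^2/4$. The reason is that each of them doubles the count as long as it is below $\ell^2/4$.
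\item[(iv)] If the optimal solution is unique, then a recomputing stage $s\le\ell$ with $12\gamma\sqrt{\ell/m_s}<\Delta$ marks it, since its estimated lead then exceeds $10r_s$.
\end{itemize}

We first check the hypothesis of Lemma \ref{stage}. Suppose that $\mathcal F_\ell$ occurs. If stage $\ell$ repeats, then $\supp G_\ell\subseteq U(\mu)$, by (i) and \eqref{safe}. If it recomputes, then so do all stages in $[\ell/2,\ell]$, and either (ii) or (iii) gives $4r_\ell<\Delta$ for large $\ell$. The vertices within $2r_\ell$ of the estimated best are then exactly the optimal ones, so $G_\ell=v^*$. It follows that $p_\ell=O(8^{-\ell})$.

On $\bigcap_{s\ge2}\mathcal E_s$, which has probability at least $55/56$, any vertex that is ever marked is the unique optimal solution, and so equals $v^*$. If $\mathcal F_\ell$ also occurs, then $G_\ell=v^*$ whether or not stage $\ell$ repeats. Hence $P(G_\ell=v^*)\ge3/4$ for large $\ell$. If period $n$ lies in stage $\ell$, then $\ell=O(\log n)$, and Lemma \ref{stage} gives
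\begin{equation}\label{total}
R_n\le K\sum_{s\le\ell}ED_s+O(1).
\end{equation}

Part (a) follows from \eqref{cap} and \eqref{total}. For (b), fact (iv) shows that on $\mathcal F_\ell$ the count is doubled only while it is at most $144\gamma^2\ell/\Delta^2$. Together with \eqref{cap}, this gives $Em_{\ell+1}=O(\ell)$.

For (c), let $\mu$ be protected and $\ell$ large. Suppose that $\mathcal F_\ell$ occurs and stage $\ell$ recomputes. Then all stages in $[\ell/2,\ell]$ recompute. By (iii) and (iv), some stage $s\in[\ell/2,\ell-1]$ marks a vertex, and by (ii) this is the optimal solution. As $\mu$ is protected, (i) shows that stage $s+1$ repeats, a contradiction. So $D_\ell=0$ on $\mathcal F_\ell$, and $ED_\ell=O(\ell^28^{-\ell})$. The right side of \eqref{total} is therefore bounded.
\end{proof}

\section{Consistent policies under finite means}

Policy $\pi^*$ may stay with a wrong proposal forever, so in general it is not consistent. Its regret bounds also need a known scale. We now return to the setting of \citet{bk12}, with finite means only and almost sure convergence. As in their construction, we use a sparse sequence of times. At each of these times the scheme is restarted with a more cautious rule.

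For $h\ge2$ consider the following trial rule. In its first stage $h$ it proposes $x^0$ and demands $N_h$. At the start of stage $\ell>h$ it clips the observations of the preceding stage to $[-(\ell-1),\ell-1]$.
\begin{itemize}
\item If $D_{\ell-1}>0$, let $\hat\mu$ be the vector of means of the clipped paid observations, and let $G_\ell$ be an optimal vertex for $\hat\mu$.
\item If $D_{\ell-1}=0$, let $G_\ell=G_{\ell-1}$, and compute $\hat\mu$ on $\supp G_\ell$ from the clipped free observations.
\end{itemize}
In both cases, with $I=\supp G_\ell$, the demand is $D_\ell=0$ if $\hat\mu_I\in\Sigma_I$ and $D_\ell=N_\ell$ otherwise. Let $\pi_h$ be the generated policy.

Given any function $g(n)\to\infty$, choose $1=\tau_2<\tau_3<\cdots$ so that
\begin{equation}\label{sparse}
2^h\le\min\{g(n),\log n\}\qquad\text{for all $h\ge3$ and }n\ge\tau_h .
\end{equation}
Policy $\pi^g$ follows a fresh run of $\pi_h$ in periods $\tau_h,\dots,\tau_{h+1}-1$.

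\begin{thm}\label{finite}
Policy $\pi^g$ satisfies \eqref{strong} and is consistent. For every $f\in F$ with a unique optimal solution, $R_n=O(\log^6n)$. If $\mu$ is protected and generic, then $R_n=O(g(n))$.
\end{thm}

In particular, with two populations and $c_1<C_0<c_2$, the expected regret is $O(g(n))$ for \emph{all} distributions with finite means, because it is zero when the means are equal.

\medskip
\begin{proof}
Lemma \ref{feas} applies to each run and gives \eqref{strong}. Fix $f\in F$. Choose $\epsilon>0$ smaller than $\Delta(\mu)/2$, and smaller than every positive distance from a vector $\mu_I$ to the boundary of $\Sigma_I$.

For one copy of the rule, let $\mathcal E_\ell$ be the event that the estimates formed at the start of stage $\ell>h$ are within $\epsilon$ of the true means, and let $\mathcal E_h$ be the sure event. For large $\ell$ the bias from clipping is below $\epsilon/2$. So, for all large $h$ and all $\ell>h$, Hoeffding's inequality gives
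\begin{equation}\label{clip}
P(\mathcal E_\ell^c)\le2k\exp\{-\epsilon^2(\ell-1)^2/8\}.
\end{equation}
On $\bigcap_\ell\mathcal E_\ell$, all proposals after the first are optimal vertices.

\emph{Regret.} Suppose that the optimal solution is unique, so that it equals $v^*$. For large $h$ and all $\ell>h$ we then have $P(G_\ell=v^*)\ge3/4$. On $\mathcal E_{\ell-1}\cap\mathcal E_\ell$ there are two possibilities. Either $G_\ell$ is newly computed, and equals $v^*$, or its support $I$ passed the test at the start of stage $\ell-1$. In the second case $\mu_I\in\Sigma_I$, by the choice of $\epsilon$. In both cases $\supp G_\ell\subseteq U(\mu)$, so
\[
p_\ell\le P(\mathcal E_{\ell-1}^c)+P(\mathcal E_\ell^c).
\]
By Lemma \ref{stage}, \eqref{clip} and $D_\ell\le\ell^4$, the regret of $\pi_h$ over at most $n$ periods is at most $K'(2^h+\log^5n)$ for all large $h$. Here $K'$ depends on $f$ but not on $h$ or $n$.

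If $\mu$ is protected, then $\mu_I\in\Sigma_I$ for $I=\supp G_\ell$ in both cases. If it is also generic, then $\hat\mu_I\in\Sigma_I$, so $D_\ell=0$ on $\mathcal E_{\ell-1}\cap\mathcal E_\ell$. The bound then improves to $K'2^h$.

The finitely many runs with small $h$ have fixed total length. Summing over the other runs begun by time $n$, and using \eqref{sparse}, gives both regret bounds.

\emph{Consistency.} Now let $f\in F$ be arbitrary, and let $J_h$ be the level drawn in run $h$. Consider the event that $J_h\ge h$, or that some copy in run $h$ makes a nonoptimal proposal after its first stage. Its probability is at most $3^{1-h}+\bar n\sum_{\ell>h}P(\mathcal E_\ell^c)$, which is summable in $h$ by \eqref{clip}. Almost surely it occurs in only finitely many runs.

In any other run, after the first stage, $y_{J_h}$ is an affine combination of optimal vertices. Hence $\mu\cdot y_{J_h}=z^*(\mu)$. The periods not covered by such blocks are those in the first stage of a run, those in the at most $n_\ell N_\ell$ $x^0$-blocks of a later stage $\ell$, and those in a block cut off by a restart. By \eqref{sparse}, their number up to time $n$ is bounded by a power of $\log n$.

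The strong law for bounded martingale differences, applied to the sums of $\mu_{A_t}$ over blocks, now gives $n^{-1}\sum_{t\le n}\mu_{A_t}\to z^*(\mu)$ a.s. Finally, the ordinary strong law for each population gives $S_n-\sum_{t\le n}\mu_{A_t}=o(n)$ a.s.
\end{proof}

\section{Lower bounds and the role of borrowing}

We now show that the preceding results cannot be improved in order. In this section the populations are normal with unit variance, and we indicate the mean vector in the notation. The amount borrowed by time $n$ is
\[
O_n=\max_{i\le q}\big(c^i\cdot T(n)-nC_0^i\big)^+ .
\]

\begin{thm}\label{lower}
Let $\pi$ be feasible, and let $\mu$ have a unique optimal solution $x^*$.
\begin{itemize}
\item[(a)] If $\mu$ is not protected and $\pi$ is uniformly fast, then
\[
\liminf_{n\to\infty}R_n(\mu)/\log n>0.
\]
\item[(b)] If $x^*$ leaves some population unused and $\pi$ is consistent, then $R_n(\mu)\to\infty$.
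\item[(c)] If $x^*$ leaves some population unused and $R_n(\mu)=o(n)$, then there are a mean vector $\nu$ and constants $\epsilon,K>0$ such that, for all large $n$,
\[
E_\nu O_n\ge\epsilon\,n\,e^{-KR_n(\mu)}-KR_n(\nu).
\]
\end{itemize}
\end{thm}

Part (a) and Theorem \ref{bounded} give the announced dichotomy: when the optimal solution is unique, the best order of regret for a uniformly fast policy is constant if $\mu$ is protected and $\log n$ if it is not. Part (b) shows that $g$ in Theorem \ref{finite} cannot be replaced by a constant.

By part (c), a uniformly fast policy with regret $o(\log n)$ at such a $\mu$ must borrow $n^{1-o(1)}$ on average under some $\nu$. The policies of \citet{bkk17,bkk18} have $O_n=0$, and those of \citet{hgls24} have $EO_n=O(\sqrt n)$. This accounts for the logarithmic lower bounds in those papers.

\medskip
\begin{proof}
Write $ET(n)/n\in\X$ as a convex combination of vertices. Under any mean vector $\nu$, the nonoptimal vertices have total weight at most $R_n(\nu)/(n\Delta(\nu))$. Hence
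\begin{equation}\label{count}
\sum_{a\notin U(\nu)}E_\nu T_a(n)\le R_n(\nu)/\Delta(\nu).
\end{equation}
For the same reason, $E_\mu T(n)/n\to x^*$ whenever $R_n(\mu)=o(n)$.

Let $I=U(\mu)$, and let $\nu$ satisfy $\nu_I=\mu_I$. The Kullback--Leibler divergence between the laws of the first $n$ periods under $\mu$ and $\nu$ is
\begin{equation}\label{kl}
\mathcal I_n=\frac12\sum_{a\notin I}(\nu_a-\mu_a)^2E_\mu T_a(n)\le\frac{\|\nu-\mu\|^2}{2\Delta(\mu)}R_n(\mu).
\end{equation}
We use the following standard consequence of the data processing inequality \citep{gms19}. For every $[0,1]$-valued function $Z$ of the first $n$ periods,
\begin{equation}\label{gms}
\mathcal I_n\ge(E_\mu Z)\log(1/E_\nu Z)-\log2 .
\end{equation}

(a) Since $\mu$ is not protected, we may choose $\nu$ so that some $a\in I$ is not in $U(\nu)$. Take $Z=T_a(n)/n$. Then $E_\mu Z\to x_a^*>0$, while \eqref{count} gives $E_\nu Z=o(n^{\alpha-1})$ for all $\alpha>0$. By \eqref{kl} and \eqref{gms},
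\[
\liminf_{n\to\infty}\frac{R_n(\mu)}{\log n}\ge\frac{2x_a^*\Delta(\mu)}{\|\nu-\mu\|^2}.
\]

For (b) and (c), take the means outside $I$ so large that $\zeta=z^*(\nu)-z^*(\mu)>0$. This is possible because $x^0$ uses every population.

(b) The sequence $\mathcal I_n$ is nondecreasing. If $R_n(\mu)$ does not tend to infinity, then $\mathcal I_n$ is bounded, by \eqref{kl}. The laws of the whole history then have finite divergence, so $P_\mu$ is absolutely continuous with respect to $P_\nu$. But consistency gives the event $\{S_n/n\to z^*(\mu)\}$ probability one under $\mu$ and zero under $\nu$, a contradiction.

(c) Let $\omega(x)=\max_i(c^i\cdot x-C_0^i)^+$. The maximum of $\nu\cdot x$ on $\X$ is $z^*(\nu)$. With the added constraint $\sum_{a\notin I}x_a\le0$, it is $z^*(\mu)$. Duality for these two linear programs gives a constant $\Lambda>0$ such that, for all probability vectors $x$,
\[
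\nu\cdot x\le z^*(\nu)+\Lambda\omega(x),\qquad
\nu\cdot x\le z^*(\mu)+\Lambda\omega(x)+\Lambda\sum_{a\notin I}x_a .
\]
Let $Z$ be the indicator of the event $\{\Lambda\sum_{a\notin I}T_a(n)\le n\zeta/2\}$. Take $x=T(n)/n$, and use the first inequality if $Z=0$ and the second if $Z=1$. This yields
\[
nz^*(\nu)-\nu\cdot T(n)\ge n\zeta Z/2-\Lambda O_n .
\]
Taking expectations, $\Lambda E_\nu O_n\ge(n\zeta/2)E_\nu Z-R_n(\nu)$. By \eqref{count} and Markov's inequality, $E_\mu Z\ge1/2$ for large $n$. Then \eqref{gms} gives $E_\nu Z\ge\frac14e^{-2\mathcal I_n}$, and \eqref{kl} completes the proof.
\end{proof}

\section{Conclusion and Extensions}

Under a budget on every sample path, a policy must keep checking that its whole allocation is optimal. Under a budget in expectation, it need only know that the populations it samples belong to the optimal solution, because errors in their frequencies can be repaired on other paths. When this knowledge follows from the means of the sampled populations alone, the regret can be bounded. If almost sure consistency is also required, it can grow arbitrarily slowly, for generic means and with no assumption beyond their finiteness.

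Several questions remain. We have not characterized bounded regret when the linear program has several optimal solutions, and the bound $O(g(n))$ in Theorem \ref{finite} excludes means on finitely many hyperplanes. Our policies are designed to prove existence. Their constants are large and the averaging over sublists is expensive, so a practical version would be useful.

It would also be interesting to treat Markov decision processes with constraints on expected costs and an unknown transition law. There the set of feasible frequencies is itself unknown, whereas Lemma \ref{feas} relies on knowing $\X$.

\end{document}
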